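# An exact penalty with a dimension-free threshold for semidefinite-box constrained low-rank problems with diagonal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Lu, Chen and Dai showed that a rank constraint over the semidefinite box is penalized exactly by the sum of the $p$th powers of the trailing eigenvalues, for $p\in(0,1]$. We prove that this remains true under arbitrary constraints on the diagonal, provided that the objective has a Lipschitz gradient and the valid inequality $\operatorname{tr}X\le r$ is kept in the penalty problem, where $r$ is the rank bound. The threshold for equality of the global minimizers is an absolute constant times the sum of a spectral-norm bound and a Lipschitz constant for the gradient. It does not otherwise depend on the dimension, the rank, the exponent or the constraints. The Lipschitz error bound behind earlier results is false in this setting, and we replace it by a rounding estimate obtained from complex eigenvectors of a matrix pencil. For $p\le 1/2$, the local minimizers also coincide above a dimension-free threshold.

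**Keywords:** rank constrained optimization, exact penalty, diagonal constraints, error bound, matrix pencil.

## 1 Introduction

We study the problem

$$\begin{array}{ll}\min & f(X)\\ \text{s.t.} & 0\preceq X\preceq I,\quad \operatorname{diag}(X)\in\mathcal D,\quad \operatorname{rank}(X)\le r,\end{array}\tag{1.1}$$

where $X$ is a real symmetric $n\times n$ matrix, $1\le r<n$, and $f$ has a Lipschitz continuous gradient on the box $0\preceq X\preceq I$. The nonempty set $\mathcal D\subseteq[0,1]^n$ need not be convex. We assume throughout that

$$d\in\mathcal D,\quad \textstyle\sum_i d_i>r,\quad 0\le d'\le d\quad\Longrightarrow\quad d'\in\mathcal D. \tag{A}$$

This holds for $\mathcal D=[0,1]^n$. It holds for any other set once the vectors with $\sum_i d_i>r$ are removed, and removing them does not change (1.1).

Problem (1.1) includes low-rank correlation matrix problems after scaling, and optimization over Gram matrices of Parseval frames with prescribed norms. After an orthogonal change of basis, it also includes any family of linear constraints with commuting symmetric coefficient matrices. The associated penalty problem is

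$$\min_{0\preceq X\preceq I,\ \operatorname{diag}(X)\in\mathcal D}\ F_\mu(X):=f(X)+\mu\Theta_p(X),\qquad \Theta_p(X):=\sum_{i=r+1}^n\lambda_i^p(X),\tag{1.2}$$

where $\mu>0$, $p\in(0,1]$ and $\lambda_i(X)$ is the $i$th largest eigenvalue of $X$.

Gao and Sun [4] used this penalty with $p=1$ for correlation matrices. For $\mathcal D=[0,1]^n$, Liu, Lu, Chen and Dai [8, Theorem 3.1] proved that (1.1) and (1.2) have the same global minimizers when $\mu$ exceeds a Lipschitz constant $L_f$ of $f$. Their proof discards the trailing eigenvalues, which changes the diagonal. Bi and Pan [1] proved exactness over compact convex sets on which the distance to the feasible set is at most a multiple of $\Theta_1$, and obtained the multiple $1+2n$ for correlation matrices. Qian, Pan and Liu [11] gave criteria for such error bounds and extended [8] to sets satisfying them. Chen, Sun and Zhang [3] gave Hölder error bounds under general affine constraints, with exponents exponentially small in the dimension. Exactness at d-stationary points is studied in [12].

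For (1.1), the distance to the feasible set can be of order $\sqrt{\Theta_1}$ (Example 3.1). Square-root estimates of this kind arise in the Paulsen problem [5, 7, 14] and in the stability of the Schur–Horn theorem [2]. Combined with Lipschitz continuity of $f$, such an estimate yields exactness only for $p\le1/2$. Our results are as follows.

- For every $p\in(0,1]$ and every $\mathcal D$ satisfying (A), problems (1.1) and (1.2) have the same global minimizers when $\mu>10^5(M_f+L_{\nabla f})$. Here $M_f$ bounds the spectral norm of $\nabla f$, and $L_{\nabla f}$ is a Lipschitz constant of $\nabla f$. The factor $10^5$ is not optimized, but for $p=1$ neither term can be dropped.
- For $p\in(0,1/2]$ and $\mu p\ge\max\{16M_f,3L_{\nabla f}\}$, the two problems have the same local minimizers. In [8], one inclusion is proved, without diagonal constraints.

Section 2 states the rounding estimate on which exactness rests. Section 3 derives the penalty theorems. Section 4 studies minimizers with a fixed diagonal, and Section 5 proves the rounding estimate. Sections 4 and 5 do not depend on Section 3.

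## 2 Notation and preliminaries

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral or Euclidean norm. The transpose and conjugate transpose of $\psi$ are $\psi^T$ and $\psi^*$, and $[A,B]:=AB-BA$. Real and imaginary parts of matrices are taken entrywise. Projections are always orthogonal. Put

$$\mathcal C:=\{X\in\mathcal S^n:0\preceq X\preceq I\},\qquad \mathcal C_{\mathcal D}:=\{X\in\mathcal C:\operatorname{diag}(X)\in\mathcal D\},$$

and let $\Omega$ be the feasible set of (1.1). Let $M_f:=\max_{X\in\mathcal C}\|\nabla f(X)\|$. The Lipschitz constants $L_f$ and $L_{\nabla f}$ refer to the Frobenius norm on $\mathcal C$. Then $M_f\le L_f$, $\Theta_1\le\Theta_p$ on $\mathcal C$, and

$$f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\frac{L_{\nabla f}}2\|X'-X\|_F^2,\qquad\forall X,X'\in\mathcal C.\tag{2.1}$$

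The following rounding estimate takes the place of the error bound [8, Lemma 2.1].

**Theorem 2.1.** *Suppose that* (A) *holds. For any $X\in\mathcal C_{\mathcal D}$, $G\in\mathcal S^n$ and $L\ge0$, there is $X'\in\Omega$ such that*

$$\langle G,X'-X\rangle+\frac L2\|X'-X\|_F^2\le10^5(\|G\|+L)\,\Theta_1(X).\tag{2.2}$$

The case $G=0$ is a square-root error bound of Paulsen type. The point of (2.2) is that an arbitrary linear term costs only $O(\Theta_1)$, although the step may have to be of length $\sqrt{\Theta_1}$.

We use Rellich's theorem [6, Chapter II, §6]: for $Y,X\in\mathcal S^n$, the matrices $Y+\zeta X$, $\zeta\in\mathbb R$, have real-analytic eigenvalue branches $\eta_k(\zeta)$ and real-analytic orthonormal eigenvectors $\psi_k(\zeta)\in\mathbb R^n$. They satisfy $\eta_k'=\psi_k^TX\psi_k$. We also need a quantitative form of Hopf's boundary lemma, proved in the Appendix.

**Lemma 2.1.** *Let $\mathbb D\subset\mathbb C$ be a closed disc tangent to the real axis from above at $\zeta_0$. Let $\eta$ be holomorphic near $\mathbb D$, with $\eta(\zeta_0)\in\mathbb R$ and $\eta'(\zeta_0)\in[\frac38,\frac58]$. Suppose that $h(\zeta):=\operatorname{Im}\eta(\zeta)/\operatorname{Im}\zeta$ lies in $[\frac18,\frac78]$ on $\mathbb D\setminus\{\zeta_0\}$, and that $h(\zeta_1)\in\{\frac18,\frac78\}$ at a boundary point $\zeta_1\ne\zeta_0$. Then $|\eta'(\zeta_1)-h(\zeta_1)|>\frac1{50}$.*

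## 3 Exact penalty reformulation

We begin with global minimizers. The last sentence of the theorem recovers [8, Theorem 3.1].

**Theorem 3.1.** *Suppose that* (A) *holds. Let $p\in(0,1]$ and $\bar\mu:=10^5(M_f+L_{\nabla f})$. If $\mu\ge\bar\mu$, every global minimizer of* (1.1) *is a global minimizer of* (1.2)*. If $\mu>\bar\mu$, the two problems have the same global minimizers. When $\mathcal D=[0,1]^n$, one may take $\bar\mu=M_f$.*

*Proof.* Let $X\in\mathcal C_{\mathcal D}$. By (2.1) and Theorem 2.1 with $G=\nabla f(X)$ and $L=L_{\nabla f}$, there is $X'\in\Omega$ with

$$f(X')\le f(X)+\bar\mu\Theta_1(X)\le F_\mu(X)-(\mu-\bar\mu)\Theta_p(X).\tag{3.1}$$

When $\mathcal D=[0,1]^n$, obtain $X'$ instead by discarding the trailing eigenvalues, as in [8]. Then $X-X'$ has nuclear norm $\Theta_1(X)$, so (3.1) holds with $\bar\mu=M_f$.

Since $F_\mu=f$ on $\Omega$, (3.1) shows that the optimal values agree for $\mu\ge\bar\mu$. This proves the first claim. If $\mu>\bar\mu$ and $X\notin\Omega$, then (3.1) gives $F_\mu(X')<F_\mu(X)$. Hence every global minimizer of (1.2) lies in $\Omega$ and solves (1.1). □

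We next turn to local minimizers.

**Theorem 3.2.** *Suppose that* (A) *holds.*

*(i) Let $X^\star$ be a local minimizer of* (1.1)*. If $p\in(0,1)$, it is a local minimizer of* (1.2) *for every $\mu>0$. If $p=1$, this holds for all $\mu$ above a threshold that may depend on $X^\star$.*

*(ii) If $p\in(0,1/2]$ and $\mu p\ge\max\{16M_f,3L_{\nabla f}\}$, then* (1.1) *and* (1.2) *have the same local minimizers.*

*Proof.* (i) Let $X^\star$ minimize $f$ over the points of $\Omega$ within distance $\epsilon>0$ of it. Choose $L>\max\{M_f,L_{\nabla f},4\sqrt nM_f/\epsilon\}$. For $X\in\mathcal C_{\mathcal D}$, take $X'$ from Theorem 2.1 with this $L$ and $G=\nabla f(X)$. By (2.2), $s:=\|X'-X\|_F$ satisfies

$$s^2\le\frac\epsilon2s+4\cdot10^5\,\Theta_1(X).$$

Since $\Theta_1(X)\to0$ as $X\to X^\star$, we have $\|X'-X^\star\|_F\le\epsilon$ for $X$ near $X^\star$. For such $X$,

$$f(X^\star)\le f(X')\le f(X)+2\cdot10^5L\,\Theta_1(X).$$

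This settles $p=1$. For $p<1$, use $\Theta_1(X)\le\lambda_{r+1}^{1-p}(X)\Theta_p(X)$ and $\lambda_{r+1}(X)\to0$.

(ii) By (i), it suffices to show that a local minimizer $X$ of (1.2) lies in $\Omega$. Suppose that $\lambda_{r+1}(X)>0$.

If $\operatorname{tr}X>r$, let $w$ be a unit eigenvector for the smallest positive eigenvalue. For small $s>0$, (A) gives $X-sww^T\in\mathcal C_{\mathcal D}$. This step changes $F_\mu$ by at most $s(M_f-\mu p)<0$, a contradiction.

If $\operatorname{tr}X\le r$, then by (2.1) Lemma 4.2 below applies with $G=\nabla f(X)$, $g=M_f$ and $L=L_{\nabla f}$. In its notation $\kappa\ge\mu p$, and

$$\kappa\sqrt\beta\ge\mu p\,\lambda_{r+1}^{p-1/2}(X)\ge\mu p\ge16M_f.$$

This contradicts the lemma. □

The first example below shows that Theorem 3.1 cannot follow from a Lipschitz error bound. The second shows that both terms of $\bar\mu$ are needed.

**Example 3.1.** Let $n=4$, $r=2$ and $\mathcal D=\{(\frac12,\frac12,\frac12,\frac12)^T\}$. Put $a_\pm=(1,\pm1,0,0)^T/\sqrt2$ and $b_\pm=(0,0,1,\pm1)^T/\sqrt2$. For small $t>0$, let

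$$x=\sqrt{1-t^2}\,a_++tb_-,\qquad X_t=xx^T+(1-t^2)b_+b_+^T+t^2a_-a_-^T.$$

Then $X_t\in\mathcal C_{\mathcal D}$ and $\Theta_p(X_t)=t^{2p}$. Every $P\in\Omega$ is a projection with $P_{11}+P_{22}=1$, so $\|Pa_-\|=\|(I-P)a_+\|$. Since $\|X_ta_-\|=t^2$ and $\|(I-X_t)a_+\|=t$, we obtain $\operatorname{dist}(X_t,\Omega)\ge(t-t^2)/2$.

Thus, for $p>1/2$, no multiple of $\Theta_p$ bounds the distance to $\Omega$. For these $p$, no $\mu$ is exact for the Lipschitz objective $-\operatorname{dist}(\cdot,\Omega)$.

**Example 3.2.** Let $p=1$. For $\mathcal D=[0,1]^n$ and $f(X)=-\operatorname{tr}X$, we have $M_f=1$ and $L_{\nabla f}=0$. Testing $X=I$ shows that exactness requires $\mu\ge1$.

Now let $n=2$, $r=1$ and $\mathcal D=\{(1-\delta,\delta)^T\}$ with $0<\delta\le1/2$. Let $f(X)=X_{12}^2$ for $|X_{12}|\le\sqrt\delta$, and $f(X)=2\sqrt\delta|X_{12}|-\delta$ otherwise. Then $M_f\le\sqrt\delta$ and $L_{\nabla f}=1$. We have $f=\delta(1-\delta)$ on $\Omega$, while $F_\mu=\mu\delta$ at the diagonal matrix in $\mathcal C_{\mathcal D}$. So exactness requires $\mu\ge1-\delta$.

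Hence any generally valid threshold $aM_f+bL_{\nabla f}$ has $a,b\ge1$.

## 4 Minimizers with a fixed diagonal

In this section, $X\in\mathcal C$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with $\operatorname{tr}X\le r$ and $\lambda_{r+1}>0$. In particular $\lambda_{r+1}<1$. We assume that $X$ is a local minimizer of

$$\min_{X'\in\mathcal C,\ \operatorname{diag}(X')=\operatorname{diag}(X)}\ \langle G,X'-X\rangle+\frac L2\|X'-X\|_F^2+\mu\Theta_p(X'),\tag{4.1}$$

where $G\in\mathcal S^n$, $\|G\|\le g$ and $L\ge0$.

Call $X$ *reduced* if no permutation of the coordinates puts it in the form $X_1\oplus\Pi$, where $\Pi$ is a projection (possibly zero) of positive size. If $X$ is not reduced, take $\Pi$ of maximal size and let $k$ be its rank. Then $k<r$ and $X_1$ is reduced. Restricting (4.1) to matrices $X_1'\oplus\Pi$ shows that $X_1$ satisfies our assumptions, with rank bound $r-k$ and a principal submatrix of $G$. The positive trailing eigenvalues are unchanged. Global minimality, and equality of the trace and the rank bound, are also inherited when they hold.

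Let $w_1,\dots,w_n$ be corresponding orthonormal eigenvectors of $X$, and let $\mathcal W$ be the span of those with $0<\lambda_i<1$. Put

$$\Gamma:=\mu p\sum_{i>r,\ \lambda_i>0}\lambda_i^{p-1}w_iw_i^T.$$

**Lemma 4.1.** *If $X$ is reduced, there is a real diagonal matrix $Y$ such that $N:=Y-G$ commutes with $X$ and agrees with $\Gamma$ on $\mathcal W$. Moreover,*

$$\Big\langle N,\ [Z,H]-\tfrac12[Z,[Z,X]]\Big\rangle\le\frac L2\|H\|_F^2\tag{4.2}$$

*whenever $Z$ is real skew-symmetric, $H\in\mathcal S^n$ has zero diagonal, and the range of $H-[Z,X]$ lies in $\mathcal W$.*

*Proof.* For skew-symmetric $Z$ and small $E\in\mathcal S^n$ with range in $\mathcal W$, the matrix $X(Z,E):=e^Z(X+E)e^{-Z}$ lies in $\mathcal C$. Eigenvalue interlacing and concavity of $t^p$ give

$$\mu\Theta_p(X(Z,E))\le\mu\sum_{i>r}\big(w_i^T(X+E)w_i\big)^p\le\mu\Theta_p(X)+\langle\Gamma,E\rangle.$$

Therefore $(0,0)$ locally minimizes the smooth function

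$$\langle G,X(Z,E)-X\rangle+\frac L2\|X(Z,E)-X\|_F^2+\langle\Gamma,E\rangle$$

subject to $\operatorname{diag}(X(Z,E))=\operatorname{diag}(X)$.

The derivative of this constraint, $(Z,E)\mapsto\operatorname{diag}([Z,X]+E)$, is surjective. Otherwise, some nonzero diagonal matrix would commute with $X$ and vanish on $\mathcal W$. Its range would be an $X$-invariant coordinate subspace orthogonal to $\mathcal W$, which is impossible for reduced $X$.

The first- and second-order necessary conditions under linear independence [9, Theorems 12.1 and 12.5] thus hold with a diagonal multiplier $Y$. The first-order conditions give the stated properties of $N$. With $H=[Z,X]+E$, we have

$$X(Z,E)-X=H+[Z,H]-\tfrac12[Z,[Z,X]]+\text{terms of order at least three}.$$

The second-order condition is therefore (4.2). □

The next lemma bounds the trailing eigenvalues by testing (4.2) in a random direction. Random constraint-preserving perturbations were used for the Paulsen problem in [7].

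**Lemma 4.2.** *Let $\kappa:=\mu p\lambda_{r+1}^{p-1}$. Let $\beta:=\Theta_1(X)$ if $p=1$, and $\beta:=\lambda_{r+1}$ if $p<1$. If $\kappa\ge\max\{2g,3L\}$, then $\kappa\sqrt\beta<16g$.*

*Proof.* We may assume that $X$ is reduced. Suppose that $\kappa\sqrt\beta\ge16g$. Take $Y=\operatorname{Diag}(y)$ and $N$ from Lemma 4.1. Choose the eigenvectors of $X$ for the eigenvalues $0$ and $1$ so that $Nw_i=\nu_iw_i$ for all $i$, and write $\hat M_{ij}:=w_i^TMw_j$ for any matrix $M$.

Let $\mathcal A=\{a\le r:\lambda_a<1\}$ and $\mathcal K=\{k:\lambda_k\in\{0,1\}\}$. Let $\mathcal B=\{b>r:\lambda_b>0\}$ if $p=1$, and $\mathcal B=\{r+1\}$ otherwise. Then $\nu_a=0$ on $\mathcal A$ and $\nu_b=\kappa$ on $\mathcal B$. Since $\operatorname{tr}X\le r$,

$$\alpha:=\sum_{a\in\mathcal A}(1-\lambda_a)\ \ge\ \sum_{b\in\mathcal B}\lambda_b=\beta.$$

With $\rho_i=\lambda_i(1-\lambda_i)$, set $A=\sum_{a\in\mathcal A}\rho_aw_aw_a^T$ and $B=\sum_{b\in\mathcal B}\rho_bw_bw_b^T$. The identities $YA^{1/2}=GA^{1/2}$ and $(Y-\kappa I)B^{1/2}=GB^{1/2}$ give

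$$\sum_jy_j^2A_{jj}\le g^2\alpha,\qquad\sum_j(y_j-\kappa)^2B_{jj}\le g^2\alpha.\tag{4.3}$$

Let $\xi_i$ be independent uniform signs, and put $u=\sum_{a\in\mathcal A}\xi_a\sqrt{\rho_a}w_a$ and $v=\sum_{b\in\mathcal B}\xi_b\sqrt{\rho_b}w_b$. Define diagonal matrices $D,D'$ by

$$D_{jj}=-\frac{u_jv_j}{A_{jj}}\ \text{ if }y_j\le\frac\kappa2,\qquad D'_{jj}=-\frac{u_jv_j}{B_{jj}}\ \text{ if }y_j>\frac\kappa2,$$

with all other entries zero. A zero denominator forces a zero numerator, and we then take the entry to be zero. The matrix

$$H:=uv^T+vu^T+DA+AD+D'B+BD'$$

has zero diagonal.

Put $F=DA^{1/2}$ and $F'=D'B^{1/2}$, and write $\|M\|_{\mathbb E}:=(\mathbb E\|M\|_F^2)^{1/2}$. We have $\mathbb E\,u_j^2v_j^2=A_{jj}B_{jj}$. Also, $|y_j-\kappa|\ge\max\{|y_j|,\kappa/2\}$ when $y_j\le\kappa/2$, and $|y_j|\ge\max\{|y_j-\kappa|,\kappa/2\}$ otherwise. Hence (4.3) yields

$$\|F\|_{\mathbb E},\ \|F'\|_{\mathbb E}\le\frac{2g\sqrt\alpha}\kappa\le\frac{\sqrt{\alpha\beta}}8,\qquad\|YF\|_{\mathbb E},\ \|(Y-\kappa I)F'\|_{\mathbb E}\le g\sqrt\alpha.\tag{4.4}$$

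Since $2g\le\kappa$ and $\|A\|,\|B\|\le1/4$, it follows that

$$\|NF\|_{\mathbb E},\ \|(N-\kappa I)F'\|_{\mathbb E}\le\frac{\kappa\sqrt{\alpha\beta}}8,\qquad\|H\|_{\mathbb E}\le\Big(\sqrt2+\frac14\Big)\sqrt{\alpha\beta}.\tag{4.5}$$

Define a skew-symmetric $Z$ by

$$\hat Z_{ik}=\frac{\hat H_{ik}}{\lambda_k-\lambda_i}\quad(i\notin\mathcal K,\ k\in\mathcal K),\qquad\hat Z_{ba}=\frac{\hat H_{ba}}{\lambda_a(1-\lambda_b)}\quad(a\in\mathcal A,\ b\in\mathcal B),$$

with zero entries for all other unordered pairs. Since $\hat H$ vanishes on $\mathcal K\times\mathcal K$, the range of $H-[Z,X]$ lies in $\mathcal W$. So (4.2) applies, and it reads

$$\sum_{i<j}(\nu_i-\nu_j)\big(2\hat Z_{ij}\hat H_{ij}-(\lambda_j-\lambda_i)\hat Z_{ij}^2\big)\le\frac L2\|H\|_F^2.\tag{4.6}$$

The summand is symmetric in $i$ and $j$, and only two kinds of pairs contribute.

First let $k\in\mathcal K$. Then $\hat H_{ka}=\sqrt{\rho_a}\hat F_{ka}$ for $a\in\mathcal A$, $\hat H_{kb}=\sqrt{\rho_b}\hat F'_{kb}$ for $b\in\mathcal B$, and the other entries in row $k$ vanish. Since $|\lambda_k-\lambda_i|\ge\rho_i$, these pairs contribute at least

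$$-\|NF\|_F\|F\|_F-\|(N-\kappa I)F'\|_F\|F'\|_F$$

in total. By (4.4) and (4.5), the expectation is at least $-\kappa\alpha\beta/32$.

Next let $a\in\mathcal A$, $b\in\mathcal B$ and $c_{ab}:=\lambda_a(1-\lambda_b)$. Note that $c_{ab}\ge\max\{\lambda_a-\lambda_b,\rho_a,\rho_b\}$. This pair contributes at least $\kappa\hat H_{ba}^2/c_{ab}$, where

$$\hat H_{ba}=\xi_a\xi_b\sqrt{\rho_a\rho_b}+\sqrt{\rho_a}\hat F_{ba}+\sqrt{\rho_b}\hat F'_{ab}.$$

We have $\sum_{a,b}\rho_a\rho_b/c_{ab}=\alpha\beta$. By the triangle inequality and (4.4), the expected total contribution of these pairs is at least $\frac9{16}\kappa\alpha\beta$.

Taking expectations in (4.6) now gives $\frac{17}{32}\kappa\le\frac L2(\sqrt2+\frac14)^2\le\frac75L$. This is impossible, because $\kappa>0$ and $\kappa\ge3L$. □

## 5 Proof of the rounding estimate

### 5.1 Linear objectives and trace equal to $r$

Lemma 4.2 makes the tail of a minimizer small. To show that it vanishes at a global minimizer, we use a finite move that preserves both the spectrum and the diagonal among complex Hermitian matrices, and then take its real part. The complex move is a rank-one dressing (Darboux) transformation, a device from the theory of integrable systems [10, 13].

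**Lemma 5.1.** *Let $\tau=10^{-5}$, let $G\in\mathcal S^n$ satisfy $\|G\|\le\tau$, and let $d\in[0,1]^n$ satisfy $\sum_id_i=r$. Then every global minimizer $X$ of $\langle G,\cdot\rangle+\Theta_1$ over $\{X'\in\mathcal C:\operatorname{diag}(X')=d\}$ is a projection of rank $r$.*

*Proof.* It suffices to show that $\epsilon:=\Theta_1(X)$ is zero. Suppose that $\epsilon>0$. Section 4 applies with $\mu=p=1$, $L=0$ and $g=\tau$, and we may assume that $X$ is reduced. Lemma 4.2 and $\operatorname{tr}X=r$ give

$$\epsilon<256\tau^2<\tau/2,\qquad\lambda_r\ge1-\epsilon,\qquad\lambda_{r+1}\le\epsilon.\tag{5.1}$$

Take $Y$ and $N=Y-G$ from Lemma 4.1, and consider the complex symmetric pencil

$$K(\zeta):=Y+\zeta X,\qquad\zeta\in\mathbb C.$$

**Step 1.** *Some Rellich branch $\eta$ of $K$ has $\eta'(\zeta_0)\in[\frac38,\frac58]$ at a real point $\zeta_0\ge1-8\tau$.*

The eigenvalues of $N+\zeta X$ are $\nu_i+\zeta\lambda_i$. Since $\lambda_r,\lambda_{r+1}\in(0,1)$, we have $\nu_r=0$ and $\nu_{r+1}=1$. Hence

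$$\min_{i\le r}(\nu_i+\zeta\lambda_i)-\max_{i>r}(\nu_i+\zeta\lambda_i)$$

is negative at $\zeta=1$. It tends to $+\infty$ with $\zeta$, so it vanishes at some $\bar\zeta>1$. The $r$th and $(r+1)$st eigenvalues of $N+\bar\zeta X$ are then equal. By Weyl's inequality,

$$\lambda_r(K(\bar\zeta))-\lambda_{r+1}(K(\bar\zeta))\le2\tau.\tag{5.2}$$

Suppose that the claim fails. On $[1-8\tau,\infty)$, each branch is then either *steep*, with slope above $5/8$ throughout, or *flat*, with slope below $3/8$ throughout. Since $K(\zeta)/\zeta\to X$, (5.1) shows that exactly $r$ branches are steep. They lie above the flat ones for large $\zeta$.

Suppose that a steep and a flat branch meet at some $\zeta\ge1-8\tau$, with Rellich eigenvectors $\psi_1,\psi_2$. Put $Z=\psi_1\psi_2^T-\psi_2\psi_1^T$ and $H=[Z,X]$. As $Z$ commutes with $K(\zeta)$, we have $[Z,Y]=-\zeta H$, so $H$ has zero diagonal. Moreover,

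$$\|H\|_F\ge|\psi_1^TH\psi_2|=|\psi_1^TX\psi_1-\psi_2^TX\psi_2|>\tfrac14.$$

It follows that

$$\langle N,[Z,H]\rangle=\zeta\|H\|_F^2+\langle[Z,G],H\rangle\ge\|H\|_F\big(\zeta\|H\|_F-2\sqrt2\,\tau\big)>0,$$

contrary to (4.2).

Thus the steep branches lie above the flat ones on the whole interval. Their slopes differ by more than $1/4$, so the gap at $\bar\zeta$ exceeds $2\tau$. This contradicts (5.2).

**Step 2.** *Let $\operatorname{Im}\zeta>0$ and $\operatorname{Re}\zeta\ge1-10\tau$. Let $\eta$ be an eigenvalue of $K(\zeta)$ with $h:=\operatorname{Im}\eta/\operatorname{Im}\zeta\in[\frac18,\frac78]$. Then $\operatorname{Im}\zeta<4\tau$, the eigenvalue is algebraically simple, and its local holomorphic branch satisfies $|\eta'(\zeta)-h|<\frac1{50}$.*

Let $\psi\in\mathbb C^n$ be any unit eigenvector for $\eta$. Taking imaginary parts in $\eta=\psi^*K(\zeta)\psi$ gives $h=\psi^*X\psi$. Put

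$$\phi=X\psi-h\psi,\qquad\sigma=\|\phi\|,\qquad m=|\psi^T\psi|.$$

Then $\psi^*\phi=0$ and $\sigma^2=h(1-h)-\psi^*(X-X^2)\psi$. By (5.1), $\frac14<\sigma\le\frac12$. With the real number $y_0=\psi^*Y\psi$, the eigenvalue equation becomes

$$\zeta\phi=(y_0I-Y)\psi.\tag{5.3}$$

The number $q:=\phi^*N\psi$ is real, because $N$ and $X$ commute. By (5.3), $q=-\zeta\sigma^2-\phi^*G\psi$. Taking imaginary and real parts, we obtain

$$\sigma\operatorname{Im}\zeta\le\tau,\qquad q\le-\sigma^2\operatorname{Re}\zeta+\tau\sigma\le-(1-14\tau)\sigma^2.\tag{5.4}$$

In particular $\operatorname{Im}\zeta<4\tau$.

Let $c=\zeta/\overline{\zeta}-1\ne0$, where the bar denotes complex conjugation. The matrix $U=I+c\psi\psi^*$ is unitary, and

$$\Delta:=U^*XU-X=c\phi\psi^*+\overline c\,\psi\phi^*,\qquad\|\Delta\|_F^2=2|c|^2\sigma^2.$$

By (5.3), $\Delta_{jj}=2(y_0-Y_{jj})|\psi_j|^2\operatorname{Re}(c/\zeta)$. This is zero, since $c/\zeta$ is purely imaginary. The real matrix $X':=X+\operatorname{Re}\Delta$ is the average of $U^*XU$ and its complex conjugate. Hence $X'\in\mathcal C$ and $\operatorname{diag}(X')=\operatorname{diag}(X)$.

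We compare the objective values at $X'$ and $X$. Since $\operatorname{tr}(Y\Delta)=0$ and $2\operatorname{Re}c=-|c|^2$,

$$\langle G,X'-X\rangle=-\operatorname{tr}(N\Delta)=|c|^2q\le-\tfrac12(1-14\tau)\|\Delta\|_F^2.\tag{5.5}$$

By (5.4), $\|X'-X\|\le\|\Delta\|=|c|\sigma\le2\tau/|\zeta|$. Together with (5.1), this gives

$$\delta:=\lambda_r(X')-\lambda_{r+1}(X')\ge1-6\tau.$$

Let $Q_1$ and $Q_2$ be the spectral projections of $U^*XU$ and $X'$, respectively, for their $r$ largest eigenvalues. Put $s=\|Q_1-Q_2\|_F$. Computing in an eigenbasis of $X'$ gives

$$\operatorname{tr}\big(X'(Q_2-Q_1)\big)\ge\delta\big(r-\operatorname{tr}(Q_1Q_2)\big)=\delta s^2/2.$$

Also $\operatorname{tr}(Q_2\operatorname{Im}\Delta)=0$, since $Q_2$ is real symmetric and $\operatorname{Im}\Delta$ is skew-symmetric. As $U^*XU=X'+\mathrm i\operatorname{Im}\Delta$ has the spectrum of $X$,

$$\Theta_1(X')-\Theta_1(X)=\operatorname{tr}(Q_1U^*XU)-\operatorname{tr}(Q_2X')\le s\|\operatorname{Im}\Delta\|_F-\frac\delta2s^2\le\frac{\|\operatorname{Im}\Delta\|_F^2}{2\delta}.\tag{5.6}$$

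Finally,

$$\|\operatorname{Re}\Delta\|_F^2-\|\operatorname{Im}\Delta\|_F^2=\operatorname{Re}\sum_{j,k}\Delta_{jk}^2=2\operatorname{Re}\big(c^2(\phi^T\phi)\overline{\psi^T\psi}\big)+2|c|^2|\phi^T\psi|^2\ge-m\|\Delta\|_F^2.$$

Hence $\|\operatorname{Im}\Delta\|_F^2\le\frac{1+m}2\|\Delta\|_F^2$. Since $X$ is a global minimizer and $\Delta\ne0$, (5.5) and (5.6) force $\frac{1+m}2\ge(1-14\tau)(1-6\tau)$. Therefore

$$|\psi^T\psi|\ge1-40\tau\quad\text{for every unit eigenvector }\psi\text{ for }\eta.\tag{5.7}$$

A complex eigenspace of dimension at least two contains a nonzero $\psi$ with $\psi^T\psi=0$. An eigenvector of the form $\psi=(K(\zeta)-\eta I)\chi$ also has $\psi^T\psi=0$, because $K(\zeta)$ is symmetric. So (5.7) implies that $\eta$ is algebraically simple.

Differentiating the eigenvalue equation gives $\eta'=\psi^TX\psi/\psi^T\psi$. The component of $\overline\psi$ orthogonal to $\psi$ has norm $\sqrt{1-m^2}$, and $\psi^*\phi=0$. Hence

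$$|\eta'-h|=\frac{|\psi^T\phi|}m\le\frac{\sigma\sqrt{1-m^2}}m\le\frac{\sqrt{80\tau}}{2(1-40\tau)}<\frac1{50}.$$

**Step 3.** *Steps 1 and 2 are incompatible.*

Extend the branch $\eta$ of Step 1 holomorphically near $\zeta_0$, and put $h(\zeta)=\operatorname{Im}\eta(\zeta)/\operatorname{Im}\zeta$. Every continuation of $\eta$ is an eigenvalue of $K$, by the identity theorem. Since $\eta$ is real on the real axis, $h(\zeta)\to\eta'(\zeta_0)$ as $\zeta\to\zeta_0$. Thus $\frac18<h<\frac78$ at all nonreal points near $\zeta_0$.

Let $\mathbb D_R$ be the closed disc with center $\zeta_0+\mathrm iR$ and radius $R$. These discs increase with $R$, and $\operatorname{Re}\zeta\ge1-10\tau$ on $\mathbb D_{2\tau}$. Call $R\in(0,2\tau]$ *good* if $\eta$ extends holomorphically to a neighborhood of $\mathbb D_R$, with $\frac18<h<\frac78$ on $\mathbb D_R\setminus\{\zeta_0\}$. Small radii are good, and Step 2 shows that $2\tau$ is not. Let $R_0$ be the supremum of the good radii. Then $\eta$ is holomorphic in the interior of $\mathbb D_{R_0}$, with $\frac18<h<\frac78$ there.

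Let $\zeta\ne\zeta_0$ be a boundary point of $\mathbb D_{R_0}$. The cluster set of the bounded function $\eta$ at $\zeta$ is connected and lies in the finite spectrum of $K(\zeta)$. Hence $\eta$ has a limit at $\zeta$. Step 2 applies to this limit, so it is a simple eigenvalue, and $\eta$ extends holomorphically across $\zeta$. These local extensions agree on their overlaps. Thus $\eta$ is holomorphic near $\mathbb D_{R_0}$, with $\frac18\le h\le\frac78$ on $\mathbb D_{R_0}\setminus\{\zeta_0\}$.

If both inequalities were strict everywhere, then $R_0$ would be good, so $R_0<2\tau$. By compactness and the behavior of $h$ near $\zeta_0$, slightly larger radii would also be good. Therefore $h(\zeta_1)\in\{\frac18,\frac78\}$ at some boundary point $\zeta_1\ne\zeta_0$. Lemma 2.1 gives $|\eta'(\zeta_1)-h(\zeta_1)|>\frac1{50}$, contradicting Step 2. Hence $\epsilon=0$. □

### 5.2 The general case

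We reduce Theorem 2.1 to Lemma 5.1 by a Naimark-type dilation.

*Proof of Theorem 2.1.* Write $X=\sum_i\lambda_iw_iw_i^T$ and $\epsilon=\Theta_1(X)$. If $\epsilon=0$, take $X'=X$. If $\operatorname{tr}X>r$, take $X'=\sum_{i\le r}\lambda_iw_iw_i^T$. This matrix lies in $\Omega$ by (A), and the left side of (2.2) is at most $(\|G\|+L/2)\epsilon$.

Now assume that $\epsilon>0$ and $\operatorname{tr}X\le r$. Then $\alpha:=\sum_{i\le r}(1-\lambda_i)\ge\epsilon$. Put $\theta=1-\epsilon/\alpha$, let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and define mutually orthogonal vectors in $\mathbb R^{n+r}$ by

$$x_i=\big(\sqrt{\lambda_i}\,w_i,\ \sqrt{\theta(1-\lambda_i)}\,e_i\big)\quad(i\le r),\qquad x_i=\big(\sqrt{\lambda_i}\,w_i,\ 0\big)\quad(i>r).$$

The matrix $\tilde X=\sum_ix_ix_i^T$ has leading block $X$, and

$$0\preceq\tilde X\preceq I,\qquad\operatorname{tr}\tilde X=r,\qquad\Theta_1(\tilde X)=\epsilon.$$

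Set $\tilde G=(G\oplus0)+\frac L2(I-2\tilde X)$, so that $\|\tilde G\|\le\|G\|+L/2$. Apply Lemma 5.1 in dimension $n+r$ with $d=\operatorname{diag}(\tilde X)$ and the matrix $\tau\tilde G/\|\tilde G\|$, or the zero matrix if $\tilde G=0$. A minimizer $P$ exists by compactness, and it is a projection of rank $r$. Comparing its objective value with that of $\tilde X$ gives

$$\langle\tilde G,P-\tilde X\rangle\le10^5\|\tilde G\|\,\epsilon.$$

Since $P^2=P$ and $\operatorname{tr}P=\operatorname{tr}\tilde X=r$,

$$\|P-\tilde X\|_F^2=\langle I-2\tilde X,P-\tilde X\rangle+\operatorname{tr}(\tilde X-\tilde X^2),\qquad\operatorname{tr}(\tilde X-\tilde X^2)\le2\epsilon.$$

Let $X'$ be the leading $n\times n$ block of $P$. It lies in $\mathcal C$, has rank at most $r$ and has the same diagonal as $X$. Thus $X'\in\Omega$, and

$$\langle G,X'-X\rangle+\frac L2\|X'-X\|_F^2\le\langle\tilde G,P-\tilde X\rangle+L\epsilon\le10^5(\|G\|+L)\,\epsilon.\qquad\square$$

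## A Appendix

*Proof of Lemma 2.1.* Let $R$ be the radius of $\mathbb D$ and put $h_1=h(\zeta_1)$. Choose the sign so that the harmonic function

$$V(\zeta):=\pm\operatorname{Im}\big(\eta(\zeta)-h_1\zeta\big)$$

is nonnegative on $\mathbb D$. Then $V\le\frac34\operatorname{Im}\zeta$ on $\mathbb D$, and $V(\zeta_0)=V(\zeta_1)=0$. Parametrize the boundary by $\xi(t)=\zeta_0+\mathrm iR(1-e^{\mathrm it})$, $t\in[-\pi,\pi]$. We have

$$\operatorname{Im}\xi=2R\sin^2(t/2),\qquad|\xi-\zeta_0|^2=2R\operatorname{Im}\xi.$$

At a boundary zero $a$ of $V$, nonnegativity and smoothness give $V(\xi)=O(|\xi-a|^2)$ on the circle. Poisson's formula and dominated convergence then give the inward normal derivative

$$\partial_{\rm in}V(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2R\,V(\xi(t))}{|\xi(t)-a|^2}\,dt.\tag{A.1}$$

Put $k(t)=V(\xi(t))/\operatorname{Im}\xi(t)\in[0,\frac34]$. Taking $a=\zeta_0$ in (A.1) gives

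$$\frac1{2\pi}\int_{-\pi}^\pi k(t)\,dt=|\eta'(\zeta_0)-h_1|\ge\frac14.$$

Among functions with these two properties, $\int k(t)\sin^2(t/2)\,dt$ is smallest when $k=\frac34$ on $[-\pi/3,\pi/3]$ and $k=0$ elsewhere, because $\sin^2(t/2)$ increases with $|t|$. Taking $a=\zeta_1$ in (A.1) and using $|\xi-\zeta_1|\le2R$, we obtain

$$|\eta'(\zeta_1)-h_1|=|\nabla V(\zeta_1)|\ge\frac1{2\pi}\int_{-\pi}^\pi k(t)\sin^2(t/2)\,dt\ge\frac18-\frac{3\sqrt3}{16\pi}>\frac1{50}.\qquad\square$$
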